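# A Short Proof of Superconvergence for Control-Constrained Optimal Control of the Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear-quadratic optimal control problem for the Stokes equations on a convex polygon or polyhedron, with constant bounds on the control. The control is approximated by piecewise constants, and the state by a conforming stable or stabilized finite element method. Rösch and Vexler proved $L^2$-estimates of order $h^2$ for the velocity, the adjoint velocity, the barycenter values of the control, and a post-processed control. We give a short proof of these results. The kinks of the optimal control are handled by Jensen's inequality, with no distinction between elements. The proof needs only $H^2$-regularity. It uses no inverse inequalities, no maximum norm estimates for discrete solutions, and no assumption on the active set.

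**Key words.** optimal control, Stokes equations, control constraints, finite elements, superconvergence, post-processing, Jensen's inequality.

**AMS subject classifications.** 49K20, 49M25, 65N30

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polygon or polyhedron. We study finite element approximations of the problem

$$\text{minimize}\quad \frac12\|v-v_d\|^2+\frac\nu2\|q\|^2, \tag{1.1}$$

where the velocity $v$ is determined from the control $q$ by

$$-\Delta v+\nabla p=f+q,\quad \nabla\cdot v=0\quad\text{in }\Omega,\qquad v=0\quad\text{on }\partial\Omega, \tag{1.2}$$

and the control obeys the componentwise bounds

$$a\le q\le b\quad\text{a.e. in }\Omega. \tag{1.3}$$

The data are $f,v_d\in Q:=L^2(\Omega)^d$, a number $\nu>0$, and vectors $a\le b$ in $\mathbb R^d$. Norms and inner products without a subscript are those of $L^2(\Omega)$.

Piecewise constant controls converge in general only with order $h$. For a scalar elliptic equation, Meyer and Rösch [12] discovered that projecting the scaled discrete adjoint state onto the admissible set nevertheless gives a control of accuracy $h^2$. This is the rate that Hinze [10] obtains by leaving the control undiscretized. Rösch and Vexler [14, Theorems 2.6–2.8] proved the corresponding result for (1.1)–(1.3) and a general class of finite elements. Their result is the subject of this paper.

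Later work covers reduced regularity (Apel, Rösch, and Winkler [1], Apel and Winkler [2]), nonconforming Stokes elements (Nicaise and Sirch [13]), gradient schemes (Droniou, Nataraj, and Shylaja [7]), and pointwise tracking (Behringer, Meidner, and Vexler [5]). All proofs known to us follow the plan of [12]. The elements on which the optimal control has a kink are separated from the others, and their total measure is assumed to be $O(h)$. Lipschitz bounds for the control are used on these elements, and second derivatives on the rest. In addition, [14] needs bounds for discrete solutions in $L^\infty$ and in a broken $H^2$-norm. The full rate in [7, Theorem 3.5] also rests on discrete $L^\infty$-stability.

Our proof has none of these steps. The projection onto an interval is a difference of two convex functions. For a convex function, the error made by interchanging it with an average is nonnegative, and it can only grow when averaging sets are merged. We may therefore replace the elements by balls of radius $2h$. After integration over all centers, what remains is the difference between the adjoint velocity and its averages over balls. This is $O(h^2)$ by Taylor's formula. The location of the kinks never enters.

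A monotonicity argument combines this estimate with the usual $L^2$-error bound for the Stokes equations and gives the velocity error. The other three estimates follow from it directly. Apart from textbook facts, the only result we quote is $H^2$-regularity for the Stokes equations. The finite element error bound is proved as well.

Several ingredients are known. The monotonicity argument is a variant of the one in [10]. Eliminating a piecewise constant control by means of the $L^2$-projection appears in Gaspoz, Kreuzer, Veeser, and Wollner [8]. Splitting the consistency error with that projection, as in (3.8) below, is common in the post-processing literature; cf. [2, 7, 13]. The principle that convexity controls a truncated function to second order in $L^1$ underlies the results of Savaré [15] and Savaré and Tomarelli [16], which we do not use. Our contribution is Lemma 3.2, which we have not seen elsewhere, and its use in place of the analysis of the active set.

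Section 2 describes the discretization and states the theorems. Section 3 contains the approximation results, and Section 4 the proofs of the theorems. In Section 5 we check that the results of [14] are covered in full.

## 2. Discretization and main results

Put $V:=H_0^1(\Omega)^d$ and $L:=\{p\in L^2(\Omega):\int_\Omega p\,dx=0\}$. For $g\in Q$, let $(v,p)\in V\times L$ be the unique solution of

$$(\nabla v,\nabla\psi)-(p,\nabla\cdot\psi)=(g,\psi)\quad\text{for all }\psi\in V,\qquad \nabla\cdot v=0, \tag{2.1}$$

and write $Sg:=v$. On a convex polygon or polyhedron, $(v,p)\in H^2(\Omega)^d\times H^1(\Omega)$ and

$$\|v\|_{H^2(\Omega)}+\|p\|_{H^1(\Omega)}\le c\|g\|. \tag{2.2}$$

See Kellogg and Osborn [11] for $d=2$ and Dauge [6] for $d=3$.

The discretization consists of a mesh $\mathcal T_h$, finite dimensional spaces $V_h\subset V$ and $L_h\subset L$, and a symmetric bilinear form $s_h$ on $L_h$, which may be zero. We make three assumptions, all with constants independent of $h$.

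**(B1)** $\mathcal T_h$ is a finite family of disjoint nonempty open subsets of $\Omega$. They have diameter at most $h$ and cover $\Omega$ up to a null set.

**(B2)** There are operators $i_h^v:V\cap H^2(\Omega)^d\to V_h$ and $i_h^p:L\cap H^1(\Omega)\to L_h$ with

$$\|\nabla(v-i_h^vv)\|\le ch\|v\|_{H^2(\Omega)},\qquad \|p-i_h^pp\|\le ch\|p\|_{H^1(\Omega)}.$$

**(B3)** There are a subspace $\tilde L_h\subset L_h$, a map $\pi:L_h\to\tilde L_h$, and $\gamma>0$ such that

$$\sup_{0\ne\psi_h\in V_h}\frac{(\xi_h,\nabla\cdot\psi_h)}{\|\nabla\psi_h\|}\ge\gamma\|\xi_h\|\quad\text{for all }\xi_h\in\tilde L_h,$$

and, for all $\xi_h\in L_h$ and $p\in L\cap H^1(\Omega)$,

$$\|\xi_h-\pi\xi_h\|^2\le c\,s_h(\xi_h,\xi_h),\qquad s_h(i_h^pp,i_h^pp)\le ch^2\|p\|_{H^1(\Omega)}^2.$$

In particular, $|\xi_h|_h:=s_h(\xi_h,\xi_h)^{1/2}$ is a seminorm.

Let $M_h$ be the $L^2$-projection onto piecewise constants, so that $M_hz$ equals the mean of $z$ on each element. For continuous $z$, let $R_hz$ be the piecewise constant function whose value on $T$ is the value of $z$ at the barycenter of $T$. Both operators act componentwise. A fourth assumption is needed only for the estimate that involves $R_h$.

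**(B4)** For all $T\in\mathcal T_h$ and $z\in H^2(\Omega)$,

$$\Big|\int_T(z-R_hz)\,dx\Big|\le ch^2|T|^{1/2}\|\nabla^2z\|_{L^2(T)}.$$

From now on, $c$ denotes a generic constant depending only on $\Omega$, $\nu$, and the constants in the assumptions.

The discrete Stokes problem is to find $(v_h,p_h)\in V_h\times L_h$ with

$$\begin{aligned}(\nabla v_h,\nabla\psi_h)-(p_h,\nabla\cdot\psi_h)&=(g,\psi_h)&&\text{for all }\psi_h\in V_h,\\ (\nabla\cdot v_h,\xi_h)+s_h(p_h,\xi_h)&=0&&\text{for all }\xi_h\in L_h.\end{aligned} \tag{2.3}$$

If $(v_h',p_h')$ solves (2.3) for a second right-hand side $g'$, then

$$(g,v_h')=(\nabla v_h,\nabla v_h')+s_h(p_h,p_h'). \tag{2.4}$$

For $g=0$ this identity gives $v_h=0$ and $|p_h|_h=0$. By (B3), we get $p_h=\pi p_h\in\tilde L_h$ and then $p_h=0$. So (2.3) is uniquely solvable, and we set $S_hg:=v_h$. By (2.4) and the Poincaré inequality, $S_h:Q\to Q$ is self-adjoint and $\|S_hg\|\le c\|g\|$. The same holds for $S$, because $(g,Sg')=(\nabla Sg,\nabla Sg')$.

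The discrete control problem is to minimize (1.1), with $v=S_h(f+q)$, over all piecewise constant $q$ satisfying (1.3). To state the optimality conditions, define $\Phi:\mathbb R^d\to\mathbb R^d$ componentwise by

$$\Phi(t):=\max\big(a,\min(b,-t/\nu)\big)=a+(-t/\nu-a)^+-(-t/\nu-b)^+. \tag{2.5}$$

Each component is a nonincreasing function of one variable with Lipschitz constant $1/\nu$. It is also a difference of two convex functions with this Lipschitz constant.

**Lemma 2.1.** *Assume (B1)–(B3). The continuous and the discrete control problem have unique solutions $\bar q$ and $\bar q_h$. Together with their velocities $\bar v,\bar v_h$ and adjoint velocities $\bar w,\bar w_h$, they satisfy*

$$\bar v=S(f+\bar q),\qquad \bar w=S(\bar v-v_d),\qquad \bar q=\Phi(\bar w), \tag{2.6}$$

$$\bar v_h=S_h(f+\bar q_h),\qquad \bar w_h=S_h(\bar v_h-v_d),\qquad \bar q_h=\Phi(M_h\bar w_h). \tag{2.7}$$

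*Proof.* Each problem minimizes a continuous, strongly convex quadratic functional over a nonempty closed convex set, and so has exactly one solution. Since $S$ is self-adjoint, the first order condition is $(\bar w+\nu\bar q,q-\bar q)\ge0$ for all admissible $q$. It says that $\bar q$ is the projection of $-\bar w/\nu$ onto the set (1.3), which is $\Phi(\bar w)$. In the discrete condition $(\bar w_h+\nu\bar q_h,q_h-\bar q_h)\ge0$, the second factor is piecewise constant. We may therefore replace $\bar w_h$ by $M_h\bar w_h$ and conclude in the same way. $\square$

With the abbreviation

$$D:=\|f\|+\|v_d\|+\|\bar q\|,$$

the main results read as follows.

**Theorem 2.2.** *Under (B1)–(B3),*

$$\|\bar v-\bar v_h\|+\|\bar w-\bar w_h\|\le ch^2D. \tag{2.8}$$

**Theorem 2.3.** *Under (B1)–(B3), the post-processed control $\tilde q_h:=\Phi(\bar w_h)$ satisfies*

$$\|\tilde q_h-\bar q\|\le ch^2D. \tag{2.9}$$

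*If (B4) holds as well, then*

$$\|\bar q_h-R_h\bar q\|\le ch^2D. \tag{2.10}$$

## 3. Approximation results

The system (2.7) differs from (2.6) in two ways: $S$ is replaced by $S_h$, and $M_h$ is inserted into $\Phi$. We estimate the effect of each change.

The first estimate is standard; cf. [4, 9]. Self-adjointness allows a short proof without a dual problem.

**Lemma 3.1.** *Under (B2) and (B3), $\|(S-S_h)g\|\le ch^2\|g\|$ for all $g\in Q$.*

*Proof.* Since $S-S_h$ is self-adjoint, it suffices to prove $|(g,(S-S_h)g)|\le ch^2$ for $\|g\|=1$. Let $(v,p)$ and $(v_h,p_h)$ solve (2.1) and (2.3) for such a $g$.

We first apply Fortin's correction to $i_h^vv$. The inf-sup condition in (B3) means that the discrete divergence $V_h\to\tilde L_h$ has a right inverse of norm at most $1/\gamma$ [9, Lemma I.4.1]. Hence there is $z_h\in V_h$ with

$$(\nabla\cdot z_h,\xi_h)=(\nabla\cdot(v-i_h^vv),\xi_h)\quad\text{for all }\xi_h\in\tilde L_h,\qquad \|\nabla z_h\|\le c\|\nabla(v-i_h^vv)\|.$$

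Set $\hat v:=i_h^vv+z_h$ and $\hat p:=i_h^pp$. By (2.2), (B2), and (B3),

$$\nabla\cdot\hat v\perp\tilde L_h,\qquad \|\nabla(v-\hat v)\|+\|p-\hat p\|+|\hat p|_h\le ch. \tag{3.1}$$

Put $e:=v-v_h$, $\eta:=\hat p-p_h$, and $E:=(\|\nabla e\|^2+|p_h|_h^2)^{1/2}$. From $(g,v)=\|\nabla v\|^2$ and $(g,v_h)=\|\nabla v_h\|^2+|p_h|_h^2$ we obtain

$$E^2+(g,e)=2(\nabla e,\nabla v).$$

We rewrite this identity in two ways. Equations (2.1) and (2.3) give $(\nabla e,\nabla\hat v)=(p-p_h,\nabla\cdot\hat v)$. Since $(\pi\eta,\nabla\cdot\hat v)=0$ and $\nabla\cdot v=0$, it follows that

$$E^2+(g,e)=2(\nabla e,\nabla(v-\hat v))+2\big(p-\hat p+\eta-\pi\eta,\nabla\cdot(\hat v-v)\big). \tag{3.2}$$

On the other hand, (2.1) gives $(\nabla e,\nabla v)=(g,e)+(p,\nabla\cdot e)$. With the second equation of (2.3), this yields

$$E^2-(g,e)=2(p,\nabla\cdot e)=2(p-\hat p,\nabla\cdot e)+2s_h(p_h,\hat p). \tag{3.3}$$

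By (B3), $\|\eta-\pi\eta\|\le c|\eta|_h\le c(h+E)$. In view of (3.1), the right-hand sides of (3.2) and (3.3) are both at most $ch(h+E)$, and hence at most $E^2+ch^2$. Thus $\pm(g,e)\le ch^2$. $\square$

The next lemma is the main step.

**Lemma 3.2.** *Assume (B1). Let $z\in H^2(\mathbb R^d)$ have compact support. Let $\Psi:\mathbb R\to\mathbb R$ be convex, with Lipschitz constant $\Lambda$ on $[\min z,\max z]$. Then*

$$\|M_h\Psi(z)-\Psi(M_hz)\|_{L^1(\Omega)}\le2^{d+1}\Lambda h^2\|\nabla^2z\|_{L^1(\mathbb R^d)}. \tag{3.4}$$

*Proof.* The function $z$ is continuous because $d\le3$. Subtracting a constant from $\Psi$, we may assume $\Psi(0)=0$. For a bounded set $A$ of positive measure, let $z_A$ be the mean of $z$ over $A$ and put

$$G(A):=\int_A\Psi(z)\,dx-|A|\,\Psi(z_A).$$

Jensen's inequality gives $G(A)\ge0$, so the left-hand side of (3.4) equals $\sum_TG(T)$. If $A$ is partitioned into finitely many sets $A_j$, null sets being ignored, then convexity gives $|A|\Psi(z_A)\le\sum_j|A_j|\Psi(z_{A_j})$. This means $\sum_jG(A_j)\le G(A)$.

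Let $B_x$ be the ball with center $x$ and radius $2h$. Partition it into the elements that it contains and a remainder. We obtain

$$\sum_{T\subset B_x}G(T)\le G(B_x)\qquad\text{for all }x\in\mathbb R^d.$$

A given element $T$ occurs on the left for every $x$ in a ball of radius $h$ around a point of $T$. That ball has measure $2^{-d}|B_0|$. Integrating over $x$ and using Fubini's theorem, we find

$$\begin{aligned}2^{-d}\sum_TG(T)&\le\frac1{|B_0|}\int_{\mathbb R^d}G(B_x)\,dx=\int_{\mathbb R^d}\big(\Psi(z(x))-\Psi(z_{B_x})\big)\,dx\\&\le\Lambda\int_{\mathbb R^d}|z(x)-z_{B_x}|\,dx.\end{aligned} \tag{3.5}$$

For smooth $z$, the linear term in Taylor's formula has mean zero over $B_x$, so

$$z_{B_x}-z(x)=\frac1{|B_0|}\int_{B_0}\int_0^1(1-t)\,y^\top\nabla^2z(x+ty)\,y\,dt\,dy.$$

Since $|y|\le2h$, the last integral in (3.5) is at most $2h^2\|\nabla^2z\|_{L^1(\mathbb R^d)}$. This bound extends to the given $z$ by density in $W^{2,1}(\mathbb R^d)$. $\square$

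**Corollary 3.3.** *Under (B1), every $w\in H^2(\Omega)^d$ satisfies*

$$\big\|S\big(\Phi(w)-\Phi(M_hw)\big)\big\|\le ch^2\|w\|_{H^2(\Omega)}.$$

*Proof.* Since $\Omega$ is a bounded Lipschitz domain, each $z\in H^2(\Omega)$ has an extension supported in a fixed ball with $\|z\|_{H^2(\mathbb R^d)}\le c\|z\|_{H^2(\Omega)}$ [17, Chapter VI]. As $d\le3$, it satisfies

$$\|z\|_{L^\infty(\mathbb R^d)}+\|\nabla^2z\|_{L^1(\mathbb R^d)}\le c\|z\|_{H^2(\Omega)}. \tag{3.6}$$

Lemma 3.2 with $\Psi(t)=t^2$ and $\Lambda=2\|z\|_{L^\infty(\mathbb R^d)}$ gives

$$\|z-M_hz\|^2=\int_\Omega\big(M_h(z^2)-(M_hz)^2\big)\,dx\le ch^2\|z\|_{H^2(\Omega)}^2. \tag{3.7}$$

Let $\delta:=\Phi(w)-\Phi(M_hw)$. By (3.7) and the Lipschitz continuity of $\Phi$, we have $\|\delta\|\le ch\|w\|_{H^2(\Omega)}$. Applying Lemma 3.2 in each component to the two convex functions in (2.5), we also get

$$\|M_h\delta\|_{L^1(\Omega)}=\|M_h\Phi(w)-\Phi(M_hw)\|_{L^1(\Omega)}\le ch^2\|w\|_{H^2(\Omega)}.$$

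Now let $g\in Q$ and $\phi:=Sg$. Then

$$\begin{aligned}(S\delta,g)=(\delta,\phi)&=(\delta,\phi-M_h\phi)+(M_h\delta,\phi)\\&\le\|\delta\|\,\|\phi-M_h\phi\|+\|M_h\delta\|_{L^1(\Omega)}\|\phi\|_{L^\infty(\Omega)}.\end{aligned} \tag{3.8}$$

By (3.6) and (3.7) for the components of $\phi$, the right-hand side is at most $ch^2\|w\|_{H^2(\Omega)}\|\phi\|_{H^2(\Omega)}$. Finally, $\|\phi\|_{H^2(\Omega)}\le c\|g\|$ by (2.2). $\square$

## 4. Proof of the superconvergence properties

We insert the exact velocity into the last two equations of (2.7) and define

$$\hat w_h:=S_h(\bar v-v_d),\qquad \hat q_h:=\Phi(M_h\hat w_h).$$

The resulting residual in the first equation bounds the velocity error.

**Lemma 4.1.** *Under (B1)–(B3), $\|\bar v-\bar v_h\|\le\|\bar v-S_h(f+\hat q_h)\|$.*

*Proof.* Let $e:=\bar v-\bar v_h$ and $\rho:=\bar v-S_h(f+\hat q_h)$. Then $e-\rho=S_h(\hat q_h-\bar q_h)$ and $S_he=\hat w_h-\bar w_h$. The operator $S_h$ is self-adjoint, $\hat q_h-\bar q_h$ is piecewise constant, and $\Phi$ is nonincreasing. Hence

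$$(e-\rho,e)=(\hat q_h-\bar q_h,\hat w_h-\bar w_h)=\big(\Phi(M_h\hat w_h)-\Phi(M_h\bar w_h),\,M_h\hat w_h-M_h\bar w_h\big)\le0.$$

Thus $\|e\|^2\le(\rho,e)\le\|\rho\|\,\|e\|$. $\square$

*Proof of Theorem 2.2.* We have $\|\bar v-v_d\|\le cD$. From (2.2), the boundedness of $S_h$, and Lemma 3.1 we obtain

$$\|\bar w\|_{H^2(\Omega)}+\|\hat w_h\|\le cD,\qquad \|\bar w-\hat w_h\|\le ch^2D. \tag{4.1}$$

In particular, $\|\hat q_h\|\le\|\bar q\|+\nu^{-1}\|M_h\hat w_h-\bar w\|\le cD$. By (2.6), the residual in Lemma 4.1 is

$$\bar v-S_h(f+\hat q_h)=S\big(\Phi(\bar w)-\Phi(M_h\bar w)\big)+S\big(\Phi(M_h\bar w)-\Phi(M_h\hat w_h)\big)+(S-S_h)(f+\hat q_h).$$

Each of the three terms has norm at most $ch^2D$. This follows from Corollary 3.3 for the first, from (4.1) and the Lipschitz continuity of $\Phi$ for the second, and from Lemma 3.1 for the third. Hence $\|\bar v-\bar v_h\|\le ch^2D$, and consequently

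$$\|\bar w-\bar w_h\|\le\|\bar w-\hat w_h\|+\|S_h(\bar v-\bar v_h)\|\le ch^2D.\qquad\square$$

*Proof of Theorem 2.3.* Theorem 2.2 gives

$$\|\tilde q_h-\bar q\|=\|\Phi(\bar w_h)-\Phi(\bar w)\|\le\nu^{-1}\|\bar w_h-\bar w\|\le ch^2D,$$

which is (2.9). Since $\bar q_h=\Phi(M_h\bar w_h)$ and $R_h\bar q=\Phi(R_h\bar w)$, we likewise have

$$\nu\|\bar q_h-R_h\bar q\|\le\|M_h\bar w_h-R_h\bar w\|\le\|\bar w_h-\bar w\|+\|M_h\bar w-R_h\bar w\|.$$

Under (B4),

$$\|M_h\bar w-R_h\bar w\|^2=\sum_T\frac1{|T|}\Big|\int_T(\bar w-R_h\bar w)\,dx\Big|^2\le ch^4\|\bar w\|_{H^2(\Omega)}^2.$$

Now (2.10) follows from (2.8) and (4.1). $\square$

## 5. Verification of the assumptions

We first compare with the setting of Rösch and Vexler, whose hypotheses are numbered (A1)–(A7) in [14]. Their continuous and discrete problems are the ones considered here, and each of our assumptions is contained in one of theirs.

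| Here | In [14] |
|---|---|
| (B1) | the mesh condition (A1) |
| (B2) | the gradient and pressure estimates in (A3) |
| (B3) | the first, third, and fourth items of (A4) |
| (B4) | the first estimate in (A6) |

The fourth item of (A4) is printed in [14] without the square on the norm of $\nabla p$. We use it only in (3.1), where $\|p\|_{H^1(\Omega)}\le c$, so either form suffices. The regularity (2.2) is also the basis of the finite element estimates in [14].

For the bounded data considered there,

$$D\le c\big(\|v_d\|_{L^\infty(\Omega)}+\|f\|_{L^\infty(\Omega)}+\|\bar q\|_{L^\infty(\Omega)}\big).$$

Hence (2.10), (2.8), and (2.9) imply Theorems 2.6, 2.7, and 2.8 of [14], respectively, including the stated dependence on the data. The following hypotheses of [14] have not been used:

- the bound (A7) on the measure of the elements where $\bar q$ is not smooth;
- the inverse inequalities (A5), and the $L^\infty$ and broken $H^2$ interpolation estimates in (A3);
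- the compatibility (A2) between $V_h$ and the control mesh;
- boundedness of the data, $W^{2,p'}$-regularity for some $p'>d$, and the associated restriction on the edge openings for $d=3$.

In particular, Theorems 2.2 and 2.3 apply to every scheme that satisfies the assumptions of [14]. This includes the local projection method of Becker and Braack [4], for which [14, Section 6] reports numerical experiments.

Quasi-uniform meshes are not required. Consider, for example, the MINI element [3] on any shape regular family of conforming simplicial meshes. It is inf-sup stable, so (B3) holds with $s_h=0$, $\tilde L_h=L_h$, and $\pi$ the identity. Assumption (B1) is clear, and (B2) consists of standard interpolation estimates. Finally, (B4) follows from the Bramble–Hilbert lemma, because the barycenter rule is exact for affine functions.
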